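\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}
\newcommand{\defeq}{\stackrel{\Delta}{=}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Ca}{\mathfrak{C}}
\newcommand{\HU}{\mathfrak{R}_{\mathsf{HU}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}

\title{The Asymptotic Capacity Region of Individual Key Rates in Vandermonde Secure Aggregation over Near-Minimal Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the individual key rates of vector linear secure aggregation, an open problem of Yuan--Sun, for Vandermonde matrices. There are $K$ users, labeled by distinct points $\alpha_k\in\Fq$ and holding data streams $W_k$. A server computes the sums $\sum_k\alpha_k^iW_k$ for $0\le i<M$ and must learn nothing about the next $N$ such sums. We determine the capacity region asymptotically, for all $M$ and $N$, as $K\to\infty$ with $q=K^{1+o(1)}$. Up to an additive gap whose average over the users vanishes, it is the achievable region of Hu--Ulukus scaled by $\rho=1-\log_q\frac{K-M}{N}$. In particular, the optimal common key rate is $\rho\frac{M+N}{K}+o(1)$. The converse holds for arbitrary nonlinear schemes of every block length. In contrast, $\Fq$-linear schemes achieve exactly the unscaled region, and can be suboptimal by a factor of order $\log K$. For $N=1$ and $K\ge q-1$, we find the optimal common key length within two bits per input symbol, and we find it exactly for an infinite family of parameters. Our scheme uses unordered multisets as keys, and our converse is a Kakeya-type inequality for polynomial curves with prescribed derivatives.
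\end{abstract}

\section{Introduction}
Secure aggregation lets a server compute a function of distributed data while the users hide their inputs behind correlated keys. The storage needed for these keys is one of its main costs. In secure summation, where everything except the sum is hidden, each user needs a key as long as its input \cite{ZhaoSun}.

Yuan--Sun \cite{YuanSun} introduced \textit{vector linear secure aggregation}, in which the server computes $\mathbf{F}\mathbf{W}$ and only $\mathbf{G}\mathbf{W}$ is hidden. Here $\mathbf{W}$ stacks the inputs of $K$ users, and $\mathbf{F}$ and $\mathbf{G}$ have $M$ and $N$ rows. They found the optimal communication rate and total key rate, and left open the individual key rates $(R_1,\ldots,R_K)$. Hu--Ulukus \cite{HuUlukus} then gave an achievable polyhedron $\HU$ for these rates. Each vertex assigns full-length keys to a minimal set of users satisfying a rank-increment condition, and they proved that the vertices are corner points of the capacity region. Their converse does not address schemes that spread shorter keys over more users.

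We ask how much such schemes can gain, for the standard nested pair of maximum distance separable matrices: $\mathbf{F}$ consists of the first $M$ rows of a Vandermonde matrix over $\Fq$, and $\mathbf{G}$ of the next $N$ rows. This family contains the open example of \cite{YuanSun}, namely $\mathbf{F}=[1\ 1\ 1]$ and $\mathbf{G}=[1\ 2\ 3]$. Let $R_Z^*$ be the smallest key rate that all users can have simultaneously. A cut-set argument as in \cite{YuanSun} and the scheme of \cite{HuUlukus} give
\begin{align}
\frac{N}{K-M}\le R_Z^*\le\frac{M+N}{K}.\label{eq:old}
\end{align}
The ratio of these bounds can be of order $K$.

In this work, we close the gap, up to a vanishing additive term, when the field is near its smallest possible size $q=K$. As $K\to\infty$ with $q=K^{1+o(1)}$, we prove that
\begin{align}
R_Z^*=\frac{M+N}{K}\Big(1-\log_q\frac{K-M}{N}\Big)+o(1),\label{eq:new}
\end{align}
uniformly in $M$, $N$ and the evaluation points. The factor in parentheses also scales $\HU$ to the whole capacity region, up to a gap that vanishes on average over the users. Thus $\HU$ is asymptotically optimal when $N$ is proportional to $K$, and both bounds in \eqref{eq:old} can be loose when $N$ is smaller. For Vandermonde matrices over any field, we also show that $\HU$ is exactly the region of linear schemes. Our results do not determine the capacity when $q$ is much larger than $K$, nor in the three-user example above.

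Both directions of \eqref{eq:new} reduce to one question: how small can a set be if it contains a low-degree polynomial curve for every choice of $N$ leading coefficients? For $N=1$, this is a finite field Kakeya problem, to which the polynomial method of Dvir \cite{Dvir} and its refinements \cite{DKSS,BukhChao,WW} apply. Those bounds do not grow with $N$. To capture the dependence on $N$, we use interpolation with hidden derivatives, developed for Reed--Solomon list decoding by Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ} and extended by Jeronimo \cite{Jeronimo}. These works treat scalar polynomials. A rate converse requires curves in a space of unbounded dimension $L$, and a bound that is exponential in $L$ with the correct base. We prove such a bound in every characteristic.

On the achievability side, small Kakeya sets have been built from squares \cite{SarafSudan} and from higher powers \cite{BKW}, under divisibility conditions on $q-1$. We follow the same pattern with elementary symmetric polynomials, which work over every field. Our exactly optimal scheme uses the subspace polynomials that appear in Reed--Solomon repair \cite{GW,DM}.

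\textit{Notation:} We write $[K]=\{1,\ldots,K\}$ and $(a)^+=\max(a,0)$. The all-ones vector is $\mathbf{1}$, and $\mathbf{1}_{\cI}$ is the indicator vector of $\cI\subseteq[K]$. For a multi-index $\mathbf{c}$, the sum of its entries is $|\mathbf{c}|$. The Hasse derivatives of a polynomial $\Psi$ are defined by $\Psi(Y+V)=\sum_{\mathbf{c}}\Psi^{(\mathbf{c})}(Y)V^{\mathbf{c}}$. A \textit{curve} is a vector $f\in\Fq[x]^L$, and its coefficients lie in $\Fq^L$. For a family $\cP$ of curves, $\cP(\alpha)\defeq\{f(\alpha):f\in\cP\}$.

\section{Problem Statement}
\subsection{System Model}
We follow \cite{YuanSun,HuUlukus}. The data streams $W_1,\ldots,W_K\in\Fq^{1\times L}$ are independent and uniform, and form the rows of $\mathbf{W}$. User $k$ knows $W_k$ and a key $Z_k\in\Fq^{L_k}$. The keys are functions of a source key that is independent of $\mathbf{W}$.

Throughout the paper, $M,N\ge1$ and $\max(3,M+N)\le K\le q$. We fix distinct $\alpha_1,\ldots,\alpha_K\in\Fq$ and, with $0^0=1$, set
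\begin{align}
\mathbf{F}&=[\alpha_k^i]_{0\le i<M,\ k\in[K]},\notag\\
\mathbf{G}&=[\alpha_k^i]_{M\le i<M+N,\ k\in[K]}.\label{eq:vdm}
\end{align}
We abbreviate $m\defeq K-M$, so that $N\le m<q$.

\subsection{Communication Process}
User $k$ transmits a function $X_k$ of $(W_k,Z_k)$. A scheme must satisfy
\begin{align}
\text{[Correctness]}&\quad H(\mathbf{F}\mathbf{W}|X_1,\ldots,X_K)=0,\\
\text{[Security]}&\quad I(\mathbf{G}\mathbf{W};X_1,\ldots,X_K|\mathbf{F}\mathbf{W})=0.
\end{align}
The scheme is \textit{linear} if the source key is a uniform vector over $\Fq$ and all key and message maps are $\Fq$-linear.

\subsection{Communication and Key Rates}
A tuple $\mathbf{R}=(R_1,\ldots,R_K)$ is achievable if some scheme has $L_k/L\le R_k$ for all $k$. The capacity region $\Ca$ is the closure of the set of these tuples, and $\Ca_{\mathsf{lin}}$ is its analogue for linear schemes. Both are convex by time-sharing. The optimal common key rate is $R_Z^*\defeq\min\{R:R\mathbf{1}\in\Ca\}$.

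Our converses allow messages and source keys of any length. Our schemes use messages of $L$ symbols and a source key of $NL$ symbols, both of which are optimal \cite{YuanSun}.

The rank-increment condition of \cite{HuUlukus} for a column set $\cI$ is $\mathrm{rank}([\mathbf{F}_{\cI};\mathbf{G}_{\cI}])=\mathrm{rank}(\mathbf{F}_{\cI})+N$. For \eqref{eq:vdm}, it means $|\cI|\ge M+N$. The polytope $\{\mathbf{R}\in[0,1]^K:\sum_kR_k\ge M+N\}$ has binary vertices, so their region is
\begin{align}
\HU=\Big\{\mathbf{R}\in\mathbb{R}_+^K:\sum_{k}\min(R_k,1)\ge M+N\Big\}.\label{eq:HU}
\end{align}

\section{Main Results}
All theorems concern the matrices in \eqref{eq:vdm}. Define
\begin{align}
\rho&\defeq1-\log_q\frac{m}{N}\in(0,1],\\
\epsilon&\defeq\frac{\ln(q/K)+\ln\ln q+6}{\ln q}+\frac2K.
\end{align}
The gap $\epsilon$ does not depend on $M$ or $N$. It tends to $0$ as $K\to\infty$ with $q=K^{1+o(1)}$.

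\begin{theorem}\label{thm:main}
Let $\mathbf{R}\in\mathbb{R}_+^K$.
\begin{enumerate}
\item If $\mathbf{R}\in\rho\,\HU$, that is, if
\begin{align}
\sum_{k}\min(R_k,\rho)\ge\rho(M+N),
\end{align}
then $\mathbf{R}+\epsilon\mathbf{1}\in\Ca$.
\item If $\mathbf{R}\in\Ca$, then
\begin{align}
\sum_{k}\min(R_k,\rho)\ge\rho(M+N)-\epsilon K.\label{eq:conv}
\end{align}
\end{enumerate}
In particular, $\big|R_Z^*-\rho\frac{M+N}{K}\big|\le\epsilon$.
\end{theorem}

Part 1 is proved in Section~\ref{sec:ach} and part 2 in Appendix~\ref{app:main}.

\begin{remark}
By \eqref{eq:conv}, every point of $\Ca$ can be moved into $\rho\,\HU$ by raising the rates by at most $\epsilon$ on average. If $m>N$, it also suffices to raise every rate by $\epsilon'=\epsilon K/(m-N)$. Indeed, either at least $M+N$ of the raised rates reach $\rho$, or the sum in \eqref{eq:conv} grows by at least $\epsilon'(m-N)$. Since the gap is additive, Theorem~\ref{thm:main} gives $R_Z^*$ to relative accuracy only when $\rho(M+N)/K$ is large compared with $\epsilon$.
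\end{remark}

\begin{remark}
Suppose that all $\alpha_k$ lie in a subfield $\mathbb{F}_{q_0}$. Expanding symbols in a basis shows that the capacity regions over $\Fq$ and $\mathbb{F}_{q_0}$ coincide. Theorem~\ref{thm:main} then also holds with $q_0$ in place of $q$, however large $q$ is.
\end{remark}

None of the gain by the factor $\rho$ is available to linear schemes, at any block length.

\begin{theorem}\label{thm:lin}
For every $q\ge K$, we have $\Ca_{\mathsf{lin}}=\HU$.
\end{theorem}

Appendix~\ref{app:lin} contains the proof. We next state the inner and outer bounds behind Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:inner}
Let $d$ be an integer with $1\le d\le m/N$, and let $\cJ\subseteq[K]$ have $M+dN$ elements. Then $r_d\mathbf{1}_{\cJ}\in\Ca$, where
\begin{align}
r_d\defeq\frac1d\log_q\binom{q+d-1}{d}\le\min\Big(1,\log_q\frac{4q}{d}\Big).\label{eq:rd}
\end{align}
\end{theorem}

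The scheme is constructed in Section~\ref{sec:design}.

\begin{remark}
The choice $d=1$ gives the vertices of $\HU$. A larger $d$ gives keys to $(d-1)N$ additional users and shortens every key by at least $\log_2d-2$ bits per input symbol.
\end{remark}

For integers $s,\nu\ge1$ and $n\ge\nu-1$, define the positive numbers
\begin{align}
w_j&\defeq js+(n-j)+\tfrac1q\big(s(\nu-j)-(n-j)\big)^+,\label{eq:w}\\
\Omega(s,n,\nu)&\defeq\Big(\frac{w_0w_1\cdots w_{\nu-1}}{\nu!}\Big)^{1/\nu},
\end{align}
where $0\le j<\nu$.

\begin{theorem}\label{thm:outer}
Let $\nu\in[N]$, and let $\cS\subseteq[K]$ have $s$ elements, where $1\le s\le q-1$. Every $\mathbf{R}\in\Ca$ satisfies
\begin{align}
\sum_{k\in\cS}q^{-R_k/\nu}\le\Omega(s,\,m-N+\nu-1,\,\nu).\label{eq:outer}
\end{align}
\end{theorem}

We prove this bound in Appendices~\ref{app:outer} and~\ref{app:jet}. When the evaluation points fill the field, the bounds become sharper.

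\begin{theorem}\label{thm:sharp}
Let $K\ge q-1$, and let $\Delta\defeq(R_Z^*-\rho)\log_2q$, which is measured in bits per input symbol.
\begin{enumerate}
\item If $(m+N)\ln(\eu N)\le q-1$, then $|\Delta|\le3$.
\item If $N=1$, then $0\le\Delta\le2$.
\item If $N=1$, the $\alpha_k$ are the $q-1$ nonzero elements of $\Fq$, and $K-M$ is a power of the characteristic, then
\begin{align}
R_Z^*=1-\log_q(K-M).
\end{align}
\end{enumerate}
\end{theorem}

The proof appears in Appendix~\ref{app:sharp}.

\section{Illustrative Examples}
The first two examples show how a short key can produce a full-length mask. The third compares the bounds for many users.

\begin{example}
Label $K=7$ users by the nonzero elements of $\mathbb{F}_8$, and let $M=3$ and $N=1$. For a uniform $S\in\mathbb{F}_8$, give user $k$ the single bit $Z_k=\mathrm{Tr}(S/\alpha_k)$, where $\mathrm{Tr}(y)=y+y^2+y^4$. The user sends
\begin{align}
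X_k=W_k+\alpha_k^5Z_k=W_k+S\alpha_k^4+S^2\alpha_k^3+S^4\alpha_k.
\end{align}
The sum $\sum_k\alpha_k^i$ is $1$ if $7$ divides $i$, and $0$ otherwise. With $\mathbf{X}$ denoting the stacked messages, we get $\mathbf{F}\mathbf{X}=\mathbf{F}\mathbf{W}$ and $\mathbf{G}\mathbf{X}=\mathbf{G}\mathbf{W}+S$. Since $\mathbf{X}$ is independent of $S$, the scheme is secure.

Theorem~\ref{thm:outer} gives $\sum_k8^{-R_k}\le7/2$. Hence one bit per input symbol is the optimal common key length. The bounds in \eqref{eq:old} are $3/4$ and $12/7$ bits.
\end{example}

\begin{example}
Let $q=K=11$, $M=9$, $N=1$ and $L=2$. With independent uniform $S_1,S_2\in\mathbb{F}_{11}$, user $k$ sends
\begin{align}
X_k=W_k-\big[\alpha_k(S_1+S_2),\ S_1(\alpha_k+S_2)\big].
\end{align}
Here $\sum_k\alpha_k^i$ is $0$ for $0\le i\le9$, and $-1$ for $i=10$. Therefore $\mathbf{F}\mathbf{X}=\mathbf{F}\mathbf{W}$ and $\mathbf{G}\mathbf{X}=\mathbf{G}\mathbf{W}+[S_1+S_2,\ S_1]$. The last vector is uniform and independent of $\mathbf{X}$, which gives security.

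To form its mask, user $k$ needs only the sum and the product of $S_1$ and $\alpha_k+S_2$. It can thus store these two symbols without their order. There are $66$ unordered pairs, so the rate is $\frac12\log_{11}66<0.874$. By Theorem~\ref{thm:lin}, linear schemes need a common rate of $10/11>0.909$.
\end{example}

\begin{example}
Let $q=K\to\infty$, with $M$ and $N$ rounded to integers. Theorems~\ref{thm:main} and~\ref{thm:lin} give the following limits for the common key rate, where $0<b<1$ is fixed.
\begin{center}
\begin{tabular}{cc|ccc}
$M$&$N$&cut-set&optimal&linear\\ \hline
$K/2$&$1$&$0$&$0$&$1/2$\\
$K/2$&$K^b$&$0$&$b/2$&$1/2$\\
$K/3$&$K/3$&$1/2$&$2/3$&$2/3$
\end{tabular}
\end{center}
In the first row, with $M=\lfloor K/2\rfloor$, three key bits per input symbol suffice by Theorem~\ref{thm:sharp}. Linear schemes need more than $\frac12\log_2K$ bits.
\end{example}

\section{Achievability Proof}\label{sec:ach}
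\subsection{A Framework Based on Polynomial Curves}
Let $v_k\defeq\prod_{l\ne k}(\alpha_k-\alpha_l)^{-1}$. By Lagrange interpolation,
\begin{align}
\sum_kv_k\alpha_k^i=\begin{cases}0,&0\le i\le K-2,\\1,&i=K-1.\end{cases}\label{eq:lag}
\end{align}
For a curve $f$ of degree less than $m$, let $\mathbf{Z}(f)\in\Fq^{K\times L}$ have rows $v_kf(\alpha_k)$. By \eqref{eq:lag} and a dimension count, $f\mapsto\mathbf{Z}(f)$ is a linear bijection onto $\{\mathbf{Z}:\mathbf{F}\mathbf{Z}=\mathbf{0}\}$.

The \textit{head} of $f$ is the $N\times L$ matrix formed by its coefficients of $x^{m-1},\ldots,x^{m-N}$. Again by \eqref{eq:lag}, the $j$th row of $\mathbf{G}\mathbf{Z}(f)$ is the $j$th row of the head plus a fixed linear combination of the earlier rows. So $\mathbf{G}\mathbf{Z}(f)$ is an invertible linear function of the head. We call a family of curves of degree less than $m$ \textit{complete} if every matrix in $\Fq^{N\times L}$ is the head of one of its members.

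\begin{lemma}\label{lem:ach}
If $\cP\subseteq\Fq[x]^L$ is complete, then the tuple with $R_k=\frac1L\log_q|\cP(\alpha_k)|$ lies in $\Ca$.
\end{lemma}

\begin{IEEEproof}
For each $\mathbf{S}\in\Fq^{N\times L}$, fix $f_{\mathbf{S}}\in\cP$ with head $\mathbf{S}$. Take a uniform $\mathbf{S}$ as the source key, give $f_{\mathbf{S}}(\alpha_k)$ to user $k$, and let the stacked messages be
\begin{align}
\mathbf{X}=\mathbf{W}+\mathbf{Z}(f_{\mathbf{S}}).
\end{align}
Then $\mathbf{F}\mathbf{X}=\mathbf{F}\mathbf{W}$. Since $\mathbf{W}$ is uniform and independent of $\mathbf{S}$, the matrix $\mathbf{X}$ is independent of $\mathbf{S}$. Hence $\mathbf{G}\mathbf{W}=\mathbf{G}\mathbf{X}-\mathbf{G}\mathbf{Z}(f_{\mathbf{S}})$ is uniform given $\mathbf{X}$, which proves security.

Over $T$ independent repetitions, the key of user $k$ fits in $\lceil T\log_q|\cP(\alpha_k)|\rceil$ symbols. Letting $T\to\infty$ gives the stated rates.
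\end{IEEEproof}

\subsection{Design of the Multiset Keys}\label{sec:design}
We now prove Theorem~\ref{thm:inner}, using $L=d$. Fix distinct $\gamma_1,\ldots,\gamma_d\in\Fq$, and let $\sigma_\ell$ be the $\ell$th elementary symmetric polynomial. For $\mathbf{u}_1,\ldots,\mathbf{u}_N\in\Fq^d$ and $i,\ell\in[d]$, define
\begin{align}
y_i(x)&=\gamma_ix^N+\sum_{j=1}^Nu_{j,i}\,x^{N-j},\\
g_\ell(x)&=\sigma_\ell(y_1(x),\ldots,y_d(x))-\sigma_\ell(\boldsymbol{\gamma})\,x^{\ell N},\\
f_\ell(x)&=x^{(d-\ell)N}g_\ell(x)\prod_{k\notin\cJ}(x-\alpha_k).
\end{align}
The product has $m-dN$ factors and $\deg g_\ell<\ell N$, so $\deg f_\ell<m$. Let $\cP$ consist of the curves $f=(f_1,\ldots,f_d)$ obtained from all choices of the $\mathbf{u}_j$.

We first check that $\cP$ is complete. With $z=1/x$, the expression $x^{-m}f_\ell(x)$ equals
\begin{align}
\Big[\sigma_\ell\Big(\boldsymbol{\gamma}+\sum_{j=1}^N\mathbf{u}_jz^j\Big)-\sigma_\ell(\boldsymbol{\gamma})\Big]\prod_{k\notin\cJ}(1-\alpha_kz).
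\end{align}
So for $j\in[N]$, the coefficient of $x^{m-j}$ in $f$ is $\mathbf{J}\mathbf{u}_j$ plus a function of $\mathbf{u}_1,\ldots,\mathbf{u}_{j-1}$, where
\begin{align}
J_{\ell,i}=\sigma_{\ell-1}\big((\gamma_{i'})_{i'\ne i}\big).
\end{align}
Column $i$ of $\mathbf{J}$ lists the coefficients of $\prod_{i'\ne i}(x+\gamma_{i'})$. These $d$ polynomials are linearly independent, because only the $i$th is nonzero at $-\gamma_i$. Thus $\mathbf{J}$ is invertible, and we obtain any head by solving for $\mathbf{u}_1,\ldots,\mathbf{u}_N$ in turn.

Next, we count key values. For $k\notin\cJ$, we have $\cP(\alpha_k)=\{0\}$. For $k\in\cJ$, the vector $f(\alpha_k)$ depends only on the multiset $\{y_1(\alpha_k),\ldots,y_d(\alpha_k)\}$. Hence $|\cP(\alpha_k)|\le\binom{q+d-1}{d}$, and Lemma~\ref{lem:ach} gives $r_d\mathbf{1}_{\cJ}\in\Ca$.

Finally, there are at most $q^d$ multisets, so $r_d\le1$. With $\tau=d/q\le1$,
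\begin{align}
q^{r_d}\le\Big(\frac{(q+d)^{q+d}}{q^qd^d}\Big)^{1/d}=\frac qd(1+\tau)^{1+1/\tau}\le\frac{4q}{d}.
\end{align}
The last step uses $(1+\tau)\ln(1+\tau)\le\tau\ln4$, which holds on $[0,1]$ by convexity. This proves Theorem~\ref{thm:inner}.

\subsection{Choice of Parameters for Theorem~\ref{thm:main}}
Every point of $\rho\,\HU$ dominates a convex combination of the points $\rho\mathbf{1}_{\cI}$ with $|\cI|=M+N$. It therefore suffices to show that $\rho\mathbf{1}_{\cI}+\epsilon\mathbf{1}\in\Ca$ for such $\cI$. Take
\begin{align}
d=1+\Big\lfloor\frac{m-N}{N\ln q}\Big\rfloor.
\end{align}
Since $\ln q>1$, we have $dN\le m$. Time-share equally among the schemes of Theorem~\ref{thm:inner} for all $\cJ\supseteq\cI$ of size $M+dN$.

Each such $\cJ$ contains $(d-1)N\le(m-N)/\ln q$ of the $m-N$ users outside $\cI$. So each of these users has rate at most $1/\ln q\le\epsilon$. Moreover, $m\le N+dN\ln q\le2dN\ln q$. By \eqref{eq:rd}, each user in $\cI$ has rate at most
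\begin{align}
\log_q\frac{8qN\ln q}{m}=\rho+\frac{\ln\ln q+\ln8}{\ln q}\le\rho+\epsilon.
\end{align}
This proves part 1 of Theorem~\ref{thm:main}.

\appendix
\subsection{Proof of Theorem~\ref{thm:outer}}\label{app:outer}
We first show that every scheme, additive or not, gives rise to a complete family.

\begin{lemma}\label{lem:red}
For every scheme with lengths $L,L_1,\ldots,L_K$, there is a complete family $\cP\subseteq\Fq[x]^L$ with $|\cP(\alpha_k)|\le q^{L_k}$ for all $k$. For a linear scheme, $\cP$ can be chosen to be an $\Fq$-subspace.
\end{lemma}

\begin{IEEEproof}
For each key value of positive probability, the encoder of user $k$ is injective in $W_k$. Otherwise, extend this value to a key tuple of positive probability and fix the other inputs. Two values of $W_k$ then give the same messages but different values of $\sum_lW_l$, which contradicts correctness.

Fix a message tuple of positive probability, and let $\mathcal{W}$ be the support of $\mathbf{W}$ conditioned on it. By injectivity, row $k$ takes at most $q^{L_k}$ values on $\mathcal{W}$. By correctness, $\mathbf{F}\mathbf{W}$ is constant on $\mathcal{W}$. Since $[\mathbf{F};\mathbf{G}]$ has full row rank, $\mathbf{G}\mathbf{W}$ is uniform and independent of $\mathbf{F}\mathbf{W}$. By security, it is then independent of the messages, so it takes every value on $\mathcal{W}$.

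Choose $\mathbf{W}_0\in\mathcal{W}$. The curves $f$ of degree less than $m$ with $\mathbf{Z}(f)\in\mathcal{W}-\mathbf{W}_0$ form the required family. For a linear scheme, use the all-zero message tuple and $\mathbf{W}_0=\mathbf{0}$. Then $\mathcal{W}$ is a subspace.
\end{IEEEproof}

A curve in $\cP$ is determined by its values at any $m$ points, and $|\cP|\ge q^{NL}$. This gives the cut-set bound in \eqref{eq:old}. Our improvement comes from the following Kakeya-type inequality, whose case $\nu=1$ is a variant of the bounds in \cite{DKSS,BukhChao}.

\begin{lemma}\label{lem:jet}
Let $\beta_1,\ldots,\beta_s\in\Fq$ be distinct and nonzero, and let $1\le\nu\le n+1$. Let $\cP\subseteq\Fq[x]^L$ be a family of curves of degree at most $n$ on which $(f^{(0)}(0),\ldots,f^{(\nu-1)}(0))$ takes every value in $\Fq^{\nu L}$. Then
\begin{align}
\sum_{k=1}^s|\cP(\beta_k)|^{-1/(\nu L)}\le\Omega(s,n,\nu).
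\end{align}
\end{lemma}

We defer its proof to Appendix~\ref{app:jet}. To deduce Theorem~\ref{thm:outer}, take the family from Lemma~\ref{lem:red} and keep the curves whose heads begin with $N-\nu$ zero rows. These curves have degree at most $n=m-N+\nu-1$, and their coefficients of $x^n,\ldots,x^{n-\nu+1}$ take all values.

Since $s<q$, there is $\alpha_0\in\Fq\setminus\{\alpha_k:k\in\cS\}$. Replace each curve $f$ by
\begin{align}
\tilde f(x)=x^nf(\alpha_0+1/x).
\end{align}
The lowest $\nu$ coefficients of $\tilde f$ are an invertible triangular function of the above $\nu$ coefficients of $f$. For $k\in\cS$ and $\beta_k=1/(\alpha_k-\alpha_0)$, we have $\tilde f(\beta_k)=\beta_k^nf(\alpha_k)$, which takes at most $q^{L_k}$ values. Lemma~\ref{lem:jet} now gives \eqref{eq:outer} for achievable tuples, and continuity extends it to $\Ca$.

\subsection{Proof of Lemma~\ref{lem:jet}}\label{app:jet}
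We will use a standard form of the Nullstellensatz with multiplicities (cf.\ \cite{KosRonyai}).

\begin{claim}\label{cl:null}
Let $\Psi\in\Fq[y_1,\ldots,y_r]$ be nonzero, and let $y^{\mathbf{p}}$ be one of its monomials of largest total degree. Then some derivative $\Psi^{(\mathbf{c})}$ with $c_i\le p_i/q$ for all $i$ is nonzero at a point of $\Fq^r$.
\end{claim}

\begin{IEEEproof}
Let $\kappa_i=\lfloor p_i/q\rfloor+1$, and reduce $\Psi$ modulo the polynomials $(y_i^q-y_i)^{\kappa_i}$. Each step replaces a monomial divisible by some $y_i^{q\kappa_i}$ by terms of smaller total degree, so the coefficient of $y^{\mathbf{p}}$ never changes. The remainder is therefore nonzero, and has degree less than $q\kappa_i$ in each $y_i$.

By Hermite interpolation in each variable, such a polynomial is determined by the values on $\Fq^r$ of its derivatives with $c_i<\kappa_i$ for all $i$. One of these values is thus nonzero. The reduction does not change them.
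\end{IEEEproof}

\textit{Step 1: Parameters.} Write $a_k=|\cP(\beta_k)|^{1/L}$ and $\Omega=\Omega(s,n,\nu)$. Suppose for contradiction that $\sum_ka_k^{-1/\nu}>\Omega$. Taking each $b_k$ slightly below $\nu a_k^{-1/\nu}/\Omega$, we find $b_1,\ldots,b_s,\eta>0$ with
\begin{align}
\xi_k\defeq a_k\Big(\frac{\Omega b_k}{\nu}\Big)^{\nu}<1,\qquad\sum_kb_k>\nu+\eta.\label{eq:b}
\end{align}
Passing to a Cartesian power of $\cP$ preserves the hypotheses and the numbers $a_k$. We may therefore assume that $L$ is so large that
\begin{align}
(\nu L+1)^{\nu}\sum_k\frac{b_k}{\eta}\,\xi_k^L<1.\label{eq:L}
\end{align}
From now on $L$ is fixed. For a large integer $T$, set
\begin{align}
D_j&=\lfloor T/w_j\rfloor,&Q&=\sum_{j=0}^{\nu-1}jD_j,\notag\\
B_k&=\lceil b_kT\rceil,&\mu_k&=B_k-Q.
\end{align}

\textit{Step 2: Interpolation.} Let $Y_0,\ldots,Y_{\nu-1}$ be blocks of $L$ variables each. Consider the polynomials $\Phi(x,Y_0,\ldots,Y_{\nu-1})$ of degree at most $\eta T$ in $x$ and of total degree at most $D_j$ in each block $Y_j$. As $T\to\infty$, they form a space of dimension
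\begin{align}
(1+o(1))\,\frac{\eta\,T^{\nu L+1}}{(L!)^{\nu}\prod_jw_j^L}.\label{eq:dim}
\end{align}

For $k\in[s]$ and $\mathbf{a}\in\cP(\beta_k)$, introduce
\begin{align}
t=x-\beta_k,\qquad E=\sum_{j=0}^{\nu-1}(-t)^jY_j-\mathbf{a}.
\end{align}
Then $(t,E,Y_1,\ldots,Y_{\nu-1})$ is another coordinate system for the same polynomial ring. We require that, in these coordinates, $\Phi$ contains no monomial
\begin{align}
t^iY_1^{\mathbf{e}_1}\cdots Y_{\nu-1}^{\mathbf{e}_{\nu-1}}E^{\mathbf{e}_\nu}\quad\text{with}\quad i+\nu|\mathbf{e}_\nu|<\mu_k.\label{eq:cond}
\end{align}
This is a vector form of the local constraint of \cite{BCPZZ}. It is empty if $\mu_k\le0$.

To count the linear conditions, give $t$ weight $-1$, the variables in $E$ weight $0$, and those in $Y_j$ weight $j$ for $j\ge1$. All terms of $x=\beta_k+t$ and of $Y_0=E+\mathbf{a}-\sum_{j\ge1}(-t)^jY_j$ have weight at most $0$. So every monomial that can occur in $\Phi$ satisfies $\sum_{j=1}^{\nu-1}j|\mathbf{e}_j|-i\le Q$. If such a monomial is also forbidden by \eqref{eq:cond}, then
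\begin{align}
i<B_k,\qquad\sum_{j=1}^{\nu}j|\mathbf{e}_j|<B_k.
\end{align}
The second inequality defines a simplex in dimension $\nu L$. Comparing its lattice points with its volume, we find that each pair $(k,\mathbf{a})$ imposes at most
\begin{align}
(1+o(1))\,\frac{(b_kT)^{\nu L+1}}{(\nu L)!\,(\nu!)^L}
\end{align}
conditions. There are $a_k^L$ choices of $\mathbf{a}$ for each $k$. The ratio of the total number of conditions to the dimension \eqref{eq:dim} is therefore at most
\begin{align}
(1+o(1))\,\frac{\nu^{\nu L}(L!)^{\nu}}{(\nu L)!}\sum_k\frac{b_k}{\eta}\,\xi_k^L.\label{eq:ratio}
\end{align}
The number $(\nu L)!/(L!)^\nu$ is the largest of at most $(\nu L+1)^\nu$ multinomial coefficients that sum to $\nu^{\nu L}$. By \eqref{eq:L}, the ratio \eqref{eq:ratio} is below $1$ for large $T$. Hence some $\Phi\ne0$ meets all the conditions.

We may assume that $x$ does not divide $\Phi$. Indeed, \eqref{eq:cond} bounds from below the smallest value of $i+\nu|\mathbf{e}_\nu|$ among the monomials of $\Phi$. Multiplication by $x=\beta_k+t$ does not change that value, because $\beta_k\ne0$. So we can divide out any factor $x$.

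\textit{Step 3: A nonzero restriction.} Apply Claim~\ref{cl:null} to the nonzero polynomial $\Phi(0,Y_0,\ldots,Y_{\nu-1})$. It gives a multi-index $\mathbf{c}=(\mathbf{c}_0,\ldots,\mathbf{c}_{\nu-1})$ with
\begin{align}
|\mathbf{c}_j|\le D_j/q,\qquad0\le j<\nu,\label{eq:c}
\end{align}
and a point $\mathbf{y}\in\Fq^{\nu L}$ with $\Phi^{(\mathbf{c})}(0,\mathbf{y})\ne0$. The derivative is taken in the $Y$ variables only. By hypothesis, some $f\in\cP$ has $(f^{(j)}(0))_{j<\nu}=\mathbf{y}$. Then
\begin{align}
h(x)\defeq\Phi^{(\mathbf{c})}\big(x,f^{(0)}(x),\ldots,f^{(\nu-1)}(x)\big)
\end{align}
satisfies $h(0)\ne0$ and
\begin{align}
\deg h\le\eta T+\sum_j(n-j)(D_j-|\mathbf{c}_j|).\label{eq:deg}
\end{align}

\textit{Step 4: Counting zeros.} Fix $k$ and take $\mathbf{a}=f(\beta_k)$. With new blocks of variables $V_j$, substitute
\begin{align}
Y_j=f^{(j)}(x)+t^{\nu-j}V_j,\qquad0\le j<\nu.
\end{align}
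Taylor's formula gives $\mathbf{a}=f(x-t)=\sum_{j\ge0}(-t)^jf^{(j)}(x)$. So every entry of $E$ becomes divisible by $t^\nu$. By \eqref{eq:cond}, $\Phi$ becomes a polynomial of order at least $\mu_k$ in $t$. Its coefficient of $V^{\mathbf{c}}$ is $t^{\sum_j(\nu-j)|\mathbf{c}_j|}h(x)$. Consequently, $h$ vanishes at $\beta_k$ to order at least $\mu_k-\sum_j(\nu-j)|\mathbf{c}_j|$.

Since $h\ne0$, the sum of these orders over $k$ is at most the bound in \eqref{eq:deg}. Substituting $\mu_k=B_k-Q$ and rearranging gives
\begin{align}
\sum_kB_k&\le\eta T+\sum_j(js+n-j)D_j\notag\\
&\qquad+\sum_j\big(s(\nu-j)-(n-j)\big)|\mathbf{c}_j|\\
&\le\eta T+\sum_jw_jD_j\le(\eta+\nu)T,
\end{align}
where the second inequality uses \eqref{eq:c} and \eqref{eq:w}. As $B_k\ge b_kT$, this contradicts \eqref{eq:b} and proves Lemma~\ref{lem:jet}.

\subsection{Proof of the Converse in Theorem~\ref{thm:main}}\label{app:main}
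We first turn \eqref{eq:outer} into a linear inequality. Let $n=m-N+\nu-1$ and $\theta=(n+\nu)/s$. Since $s<q$, we have $w_j\le s(j+\theta)$. Hence
\begin{align}
\Big(\frac{\Omega}{s}\Big)^{\nu}\le\frac{\theta}{\nu}\prod_{j=1}^{\nu-1}\Big(1+\frac{\theta}{j}\Big)\le\frac{\theta}{\nu}(\eu\nu)^{\theta}.
\end{align}
Applying the arithmetic--geometric mean inequality to the left side of \eqref{eq:outer}, we obtain
\begin{align}
\ln q\sum_{k\in\cS}R_k\ge s\ln\frac{s\nu}{n+\nu}-(n+\nu)\ln(\eu\nu).\label{eq:linear}
\end{align}

Now let $\mathbf{R}\in\Ca$. If all $R_k\ge\rho$, then \eqref{eq:conv} is immediate. Otherwise, let $\cS=\{k:R_k<\rho\}$, with one element removed if this set has $q$ elements. Choose $\nu=\lceil N/\ln q\rceil\in[N]$, and put $\lambda=\rho\ln q=\ln(qN/m)$. Then
\begin{align}
n+\nu\le2m,\qquad\ln\nu\le\lambda\le\ln q.
\end{align}
Allowing $\lambda$ for the removed element, \eqref{eq:linear} gives
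\begin{align}
&\ln q\sum_{k\in[K]}(\rho-R_k)^+\notag\\
&\quad\le\lambda+s\Big(\lambda-\ln\frac{s\nu}{2m}\Big)+(n+\nu)(1+\lambda)\\
&\quad\le s\ln\frac{2q\ln q}{s}+2m+(m-N+2\nu)\lambda.
\end{align}
We have $2m\le2K$ and $2\nu\lambda\le2K+2\ln q$. Since $s\ln(K/s)\le K/\eu$, we also have
\begin{align}
s\ln\frac{2q\ln q}{s}\le K\Big(\ln\frac qK+\ln\ln q+\ln2+\frac1{\eu}\Big).
\end{align}
As $4+\ln2+1/\eu<6$, these estimates combine to
\begin{align}
\sum_{k\in[K]}(\rho-R_k)^+\le\rho(m-N)+\epsilon K.
\end{align}
Subtracting both sides from $\rho K$ yields \eqref{eq:conv}. The statement about $R_Z^*$ follows by applying parts 1 and 2 to tuples with equal entries.

\subsection{Proof of Theorem~\ref{thm:lin}}\label{app:lin}
The schemes of \cite{HuUlukus} are linear, as is our scheme for $d=1$. So $\HU\subseteq\Ca_{\mathsf{lin}}$.

For the converse, let $\cP$ be the complete subspace that Lemma~\ref{lem:red} associates with a linear scheme. By completeness, we can choose $L$ of its curves as the rows of a matrix
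\begin{align}
\mathbf{P}(x)=x^{m-N}\mathbf{I}_L+\text{terms of lower degree}.
\end{align}
Its determinant is monic of degree $(m-N)L$. The rows of $\mathbf{P}(\alpha_k)$ lie in the subspace $\cP(\alpha_k)$, whose dimension is at most $L_k$. After invertible constant row operations, at least $(L-L_k)^+$ rows of $\mathbf{P}(x)$ are divisible by $x-\alpha_k$. The determinant thus vanishes to at least this order at $\alpha_k$, and
\begin{align}
\sum_k(1-L_k/L)^+\le m-N.
\end{align}
This is equivalent to the inequality in \eqref{eq:HU}.

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Note that $2^{\Delta}=q^{R_Z^*}m/(qN)$. In the lower bounds, we use any $s=q-1$ users and $\nu=N$, so that $n=m-1$.

For part 1, Theorem~\ref{thm:inner} with $d=\lfloor m/N\rfloor\ge m/(2N)$ gives $2^\Delta\le8$. Put $\theta=(m+N-1)/(q-1)$. The hypothesis implies $\theta\ln(\eu N)\le1$ and $\theta\le(m+N)/q\le2m/q$. By \eqref{eq:linear},
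\begin{align}
q^{R_Z^*}\ge\frac N\theta(\eu N)^{-\theta}\ge\frac{qN}{2\eu m},
\end{align}
and hence $\Delta\ge-\log_2(2\eu)>-3$.

For part 2, Theorem~\ref{thm:inner} with $d=m$ gives $\Delta\le2$. Moreover, $\Omega(q-1,m-1,1)=m(q-1)/q$, so \eqref{eq:outer} gives $q^{R_Z^*}\ge q/m$.

For part 3, it remains to achieve this lower bound. As in \cite{GW,DM}, let $\mathcal{H}$ be an additive subgroup of $\Fq$ of order $m$, and let $\Lambda(y)=\prod_{u\in\mathcal{H}}(y-u)$. The map $\Lambda$ is additive with kernel $\mathcal{H}$, so $|\Lambda(\Fq)|=q/m$. Its constant term is zero, and its linear coefficient $\Lambda_1$ is nonzero. For $S\in\Fq$, set
\begin{align}
f_S(x)=x^m\Lambda(S/x).
\end{align}
This polynomial has degree less than $m$ and head $\Lambda_1S$, so the family $\{f_S\}$ is complete. Its values at $\alpha_k\ne0$ lie in $\alpha_k^m\Lambda(\Fq)$. Lemma~\ref{lem:ach} gives $R_Z^*\le\log_q(q/m)$, as required.

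\end{document}
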